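# Inference on the Shape of Elliptical Distributions when Outliers Avoid a Central Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Procedures such as the MCD rest on the premise that outliers outside a central ellipsoid can be set aside without biasing inference on shape. We determine when any procedure can achieve this, for large dimension $k$ and sample size $n\ge Ck$. The regular observations are elliptical, with unknown location and radial law. Up to $\varepsilon n$ outliers, which may depend on them, lie anywhere outside an unknown central ellipsoid. A fixed majority of the sample lies inside it, away from its centre and at relative distance at least $\delta\gtrsim k^{-1/2}$ from its boundary. We show that the minimax rate for shape, in relative operator norm, is
$$\sqrt{k/n}+\min\{\varepsilon,\ k^2/(n\delta)^2\}.$$
For $n\ge Ck/\delta^2$, we construct an estimator that gives no weight to any outlier. It yields asymptotically exact root-$n$ confidence intervals as $k\to\infty$ and $k/n\to0$. Root-$n$ inference is impossible for fixed $\varepsilon>0$ and $n=o(k/\delta^2)$. For Gaussian data with a fixed proportion of outliers outside a fixed-level tolerance ellipsoid, the thresholds for consistency, for the uncontaminated rate, and for root-$n$ inference are thus $n\asymp k^{3/2}$, $k^{5/3}$ and $k^2$.

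*Keywords:* Bahadur representation; elliptical distributions; high dimension; masking; minimax rates; shape parameters

## 1. Introduction

The minimum covariance determinant (MCD) estimator of Rousseeuw (1985) keeps the observations in a central ellipsoid and ignores the others. Building on Butler et al. (1993) and Cator & Lopuhaä (2010), Paindaveine & Van Bever (2014) derived from it tests and confidence zones for *shape*, that is, for scatter up to a scalar factor. Their theorems concern uncontaminated samples in fixed dimension. Coverage under contamination is examined there by simulation.

Their results suggest that much more could be true. The influence function they obtain vanishes outside a central ellipsoid. Inside it, the radial density and the trimming proportion enter through a single scalar. Indeed, all central parts of an elliptical distribution have the same shape, so outliers that are successfully trimmed bias the scale but not the shape. One may therefore hope for exact inference on shape under a *fixed proportion* of outliers, provided that they avoid a central ellipsoid.

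Defining outliers by their position goes back to Davies & Gather (1993). Becker & Gather (1999, 2001) studied, in that framework, how outliers can be masked from particular multivariate rules. The difficulty is that the ellipsoid is the very object to be estimated. Masking worsens with the dimension (Rocke & Woodruff, 1996), and so does the maximum bias of the MCD (see Maronna & Yohai, 2017).

Existing optimality theory does not settle the question. For unrestricted contamination, the minimax rate in operator norm is $\sqrt{k/n}+\varepsilon$ (Chen et al., 2018), so that consistency fails for fixed $\varepsilon$. Later work includes Minasyan & Zhivotovskiy (2023), Novikov (2025) and Ozminkowski et al. (2026). If the outliers are shifted copies of a Gaussian law, its mean can be estimated consistently, but only at a logarithmic rate (Kotekal & Gao, 2025; Diakonikolas et al., 2025). Berenguer-Rico et al. (2023) obtain root-$n$ inference for least trimmed squares when outliers lie outside the range of the regular errors, in a univariate setting.

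This paper gives the minimax rate for shape when a relative margin $\delta\gtrsim k^{-1/2}$ separates the outliers from a majority of the sample. No moments are required, and the radial law need not have a density. The outliers may depend on the regular observations, as they do in the definition of the finite-sample breakdown point. For fixed $\varepsilon>0$, $k\to\infty$ and $n\ge Ck$, we obtain three distinct thresholds for $n$, each sharp in order.

| Goal | Elliptical model, margin $\delta$ | Gaussian model, fixed tolerance level |
|---|---|---|
| Uniform consistency | $k/\delta$ | $k^{3/2}$ |
| Uncontaminated rate $\sqrt{k/n}$ | $k/\delta^{4/3}$ | $k^{5/3}$ |
| Root-$n$ inference on a variance ratio | $k/\delta^{2}$ | $k^{2}$ |

For instance, suppose that 10% of a Gaussian sample are outliers, all outside the true 97.5% tolerance ellipsoid. If $n=O(k^{3/2})$, then no estimator of shape is uniformly consistent.

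The results require $k$ to exceed a constant, and the lower bounds use the dependence of the outliers on the regular observations. We do not determine the rate for independent outliers. It may be smaller, as happens in robust mean testing (Canonne et al., 2023).

Section 2 states the assumptions. Section 3 gives the minimax rate, Section 4 treats root-$n$ inference, and Section 5 discusses computation. Proofs are collected in the appendices.

## 2. Elliptical observations and outliers

Write $d_{\theta,\Sigma}(x)=\|\Sigma^{-1/2}(x-\theta)\|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Fix $\gamma\in(1/2,1)$, $\kappa\in(0,1/4]$ and $a>0$. The parameters $\varepsilon\in[0,1/2)$ and $\delta\in[a/\sqrt k,1/2]$ may vary with $n$ and $k$. These five numbers are known.

**Assumption (A).** There are a location $\theta$, a positive definite $\Sigma$, and a nonrandom set $G\subset\{1,\dots,n\}$ with $|G|\ge(1-\varepsilon)n$, such that

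1. the regular observations $X_i=\theta+R_i\Sigma^{1/2}U_i$, $i\in G$, are i.i.d., with $U_i$ uniform on the unit sphere of $\mathbb R^k$ and independent of $R_i\ge0$;
2. the outliers $X_j$, $j\notin G$, are arbitrary random vectors with $d_{\theta,\Sigma}(X_j)\ge1$;
3. $|G|\,\mathrm P[\kappa\le R_i\le1-\delta]\ge\gamma n$.

The size of the outlier-free ellipsoid is unknown, since it is absorbed in $\Sigma$. The classical special case is the following, where $p\in(0,1)$ and $\varepsilon_0$ are fixed with $(1-\varepsilon_0)p>1/2$.

**Assumption (B).** The regular observations are i.i.d. $\mathcal N(\theta,\Sigma)$. There are at most $\varepsilon n$ outliers, with $\varepsilon\le\varepsilon_0$, and they satisfy $d^2_{\theta,\Sigma}(X_j)\ge\chi^2_{k,p}$, the $p$-quantile of $\chi^2_k$.

By the central limit theorem for $\chi^2_k$, Assumption (B) implies (A) for large $k$, after rescaling $\Sigma$, with $\delta=a/\sqrt k$ and suitable $\gamma,\kappa,a$. The analogous Student model with fixed degrees of freedom satisfies (A) with a constant $\delta$.

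The shape is $V=\Sigma/(\det\Sigma)^{1/k}$. We use the loss
$$\ell(\hat V,V)=\log\frac{\lambda_{\max}(V^{-1}\hat V)}{\lambda_{\min}(V^{-1}\hat V)},$$
which does not depend on how shape is normalized. Unless otherwise stated, $c$, $C$ and the constants hidden in $\lesssim$ are positive and depend only on $\gamma,\kappa,a$.

## 3. Estimation of shape

### 3.1. Certified fits

The estimator is any fit under which the central observations look spherical. Selecting a fit by properties that the truth enjoys is a familiar principle (Donoho & Liu, 1988; Steinhardt et al., 2018). The work lies in finding properties that give the sharp rate. Put
$$g=(\gamma-\tfrac12)/8,\qquad \nu=\sqrt{k/n},\qquad b=1+k/\sqrt n .$$
Let $\varphi$ equal $1$ on $[0,1-\delta]$, equal $0$ on $[1-\delta/2,\infty)$, and be linear in between.

A *fit* is a candidate $(\theta,\Sigma)$. It defines $z_i=\Sigma^{-1/2}(X_i-\theta)$, the matrices $Y_i=kz_iz_i'-\|z_i\|^2I_k$, and the sets
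$$B(s)=\{i:\|z_i\|<s\},\qquad B=B(1),\qquad A=\{i:\kappa\le\|z_i\|\le1-\delta\}.$$
A weight vector $w\in[0,1]^n$ is *heavy* if $\sum_{i\in A}w_i\ge gn$. It is *$L$-balanced* if the functions
$$F_v(t)=\frac1n\sum_iw_i\,\mathbb I[\sqrt k\,v'z_i\le t],\qquad\|v\|=1,$$
are all within $L\nu$ of each other in supremum norm.

A *pair* is $\Pi=(\mu,P)$, with $P$ positive definite and $\det P=1$. It defines $q_\Pi(z)=(z-\mu)'P(z-\mu)$. The pair $\Pi(w)$ consists of the $w$-weighted mean of the $z_i$ and their inverse weighted covariance matrix, rescaled to determinant one. A pair is *$K$-tame* if
$$\|P\|,\ \|P^{-1}\|,\ \sqrt k\|\mu\|\le K\qquad\text{and}\qquad\|P-I_k\|_F\le Kb.$$

For $I\subset\{1,\dots,n\}$ and $s\in(0,1]$, let $u_i=\mathbb I[i\in I]\,\varphi(\|z_i\|^2/s^2)$, and define the *cross weights*
$$w_i^{I,s}=\mathbb I[i\in B\setminus I]\;\varphi\big(q_{\Pi(u)}(z_i)/s^2\big).$$
Set $w^{I,s}=0$ if $u$ is not heavy or $\Pi(u)$ is undefined.

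For sufficiently large constants $L_1$ and $L_2$, a fit is *certified* if the following conditions hold.

* **(C1)** $|A|\ge(\frac12+4g)n$, and some $H\supset A$ with $|H|\ge(1-\varepsilon)n$ has an $L_1$-balanced indicator $1_H$.
* **(C2)** For all $s\in(0,1]$, $1_{B(s)}$ is $L_1$-balanced and $\|\sum_{B(s)}Y_i\|+\sqrt k\,\|\sum_{B(s)}z_i\|\le L_1n\nu$.
* **(C3)** $\sum_B(kz_i'Dz_i)^2\le L_1nb^2\|D\|_F^2$ for all traceless symmetric $D$.
* **(C4)** If $n<k/\delta^2$, then for at least two thirds of the subsets $I$, the vectors $w^{I,s}$, $s=\frac1n,\frac2n,\dots,1$, are all $L_2$-balanced.

These conditions are affine invariant. They are also semialgebraic, so a certified fit can be selected measurably.

### 3.2. The minimax rate

Let
$$\Delta=\sqrt{\frac kn}+\min\Big\{\varepsilon,\frac{k^2}{n^2\delta^2}\Big\}.$$

**Theorem 3.1.** *Let Assumption (A) hold, with $k\ge C$ and $n\ge Ck$. With probability at least $1-Ce^{-ck}$, a certified fit exists, and every certified fit $(\tilde\theta,\tilde\Sigma)$ satisfies*
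$$\ell(\tilde\Sigma,V)+\sqrt k\,d_{\theta,\Sigma}(\tilde\theta)\le C\Delta .$$

**Theorem 3.2.** *Let $k\ge C$ and $n\ge k$. For every estimator $\hat V$, there is a law satisfying Assumption (A), with Gaussian regular observations, under which $\mathrm P[\ell(\hat V,V)\ge c\Delta]\ge1/3$.*

**Corollary 3.3.** *For $k\ge C$ and $n\ge Ck$, the minimax rate for shape under Assumption (B), in the sense of these two theorems, is $\sqrt{k/n}+\min\{\varepsilon,k^3/n^2\}$. The constants depend only on $p$ and $\varepsilon_0$.*

The second term of $\Delta$ has a simple interpretation. The regular observations leave an uncertainty of order $k/\sqrt n$ about shape, in Frobenius norm. Deforming an ellipsoid so as to move $m$ generic points outwards by a relative amount $\delta$ costs about $\delta\sqrt m$ in that norm. Hence about $k^2/(n\delta^2)$ points can lie outside the true ellipsoid while looking like regular observations.

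## 4. Root-$n$ inference on shape

### 4.1. Smoothed concentration steps

We use a smooth variant of the concentration step of Rousseeuw & Van Driessen (1999). For one-step reweighting in fixed dimension, see Lopuhaä (1999).

Given a current location and shape, let $q_1,\dots,q_n$ be the squared Mahalanobis distances. Let $\rho^2$ be the average of their order statistics with ranks in $((\frac12+g)n,(\frac12+2g)n]$. The step returns the weighted mean and the shape of the weighted covariance matrix, with weights
$$w_i=\varphi\big((1-\delta)q_i/\rho^2\big).\tag{1}$$
Write $w_i^0$ for the weights (1) at the true parameters.

**Theorem 4.1.** *Let Assumption (A) hold, with $k\ge C$ and $n\ge Ck/\delta^2$. There is an event $\mathcal E$, determined by the regular observations and of probability at least $1-Ce^{-ck}$, on which the following holds.*

*(i) Started at any certified fit, the steps converge geometrically to a limit $(\hat\theta,\hat V)$ with $\ell(\hat V,V)\le C\sqrt{k/n}$. The limit gives weight zero to all outliers, and depends neither on their values nor on the starting fit.*

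*(ii) Let $\hat\Gamma$ be $V^{-1/2}\hat VV^{-1/2}$, rescaled to trace $k$. Then*
$$\hat\Gamma=I_k+\frac{\sum_{i\in G}w_i^0R_i^2(kU_iU_i'-I_k)}{\sum_{i\in G}w_i^0R_i^2}+M,\tag{2}$$
*where, for every nonrandom traceless symmetric $D$ with $\|D\|_F=1$,*
$$\mathrm E\big[n\,\mathrm{tr}^2(DM)\,1_{\mathcal E}\big]\le C\Big(\frac1{k\delta}+\frac k{n\delta}\Big)^2.$$

### 4.2. Confidence intervals

With $\hat w_i$ and $\hat q_i$ evaluated at the limit, put
$$\hat\sigma^2=\frac{n\sum_i\hat w_i^2\hat q_i^2}{(\sum_i\hat w_i\hat q_i)^2}.$$
This is a smooth counterpart of the truncated kurtosis factor in Paindaveine & Van Bever (2014). No density estimate is needed here. Let $\psi=\log(V_{11}/V_{22})$, $\hat\psi=\log(\hat V_{11}/\hat V_{22})$ and $\hat r=\hat V_{12}/(\hat V_{11}\hat V_{22})^{1/2}$.

**Theorem 4.2.** *Consider any sequence of laws satisfying Assumption (A), with $k\to\infty$, $k/n\to0$ and $n\ge Ck/\delta^2$. For any sequence of matrices $D$ as in Theorem 4.1, both*
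$$\frac{\sqrt n\,\mathrm{tr}(D\hat\Gamma)}{\sqrt2\,\hat\sigma}\qquad\text{and}\qquad\frac{\sqrt n\,(\hat\psi-\psi)}{2\hat\sigma\sqrt{1-\hat r^2}}$$
*are asymptotically standard normal.*

The resulting intervals therefore have asymptotically exact coverage, uniformly over the radial law and the outliers. The order of the sample size condition cannot be lowered.

**Theorem 4.3.** *Fix $\varepsilon>0$, and let $k\to\infty$ with $n\ge k$ and $n\delta^2/k\to0$. Then no estimator of $\psi$ is root-$n$ consistent uniformly under Assumption (A). The same holds under Assumption (B) if $n/k^2\to0$.*

## 5. Computation

We do not claim that a certified fit can be found in polynomial time. For $n\ge Ck^2$, however, a rough starting value can replace it.

A *guarded step* first computes the weights (1). Let $y_i$ be the observations standardized by the current location and shape, and divided by $\rho$. The step maximizes $\sum_i\omega_i$, to within an additive error of one, subject to $0\le\omega_i\le w_i$ and
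$$\frac1n\sum_i\omega_i\big(ky_i'Dy_i+\sqrt k\,v'y_i\big)^2\le L_3\big(\|D\|_F^2+\|v\|^2\big)\tag{3}$$
for all traceless symmetric $D$ and all $v$. It returns the $\omega$-weighted mean and shape. This is a semidefinite program. Fourth-moment constraints on weights were used by Diakonikolas et al. (2019), and packing programs by Cheng et al. (2019).

**Theorem 5.1.** *Let Assumption (A) hold and fix $K\ge2$. Let $L_3$ be large enough, $k\ge C$ and $n\ge Ck^2$, with constants depending also on $K$.*

*(i) On $\mathcal E$, start from any pair that is $K$-tame for the true fit. After $O(\log n)$ guarded steps, the steps (1) converge geometrically to the estimator of Theorem 4.1.*

*(ii) Suppose also that Assumption (B) holds, that $\varepsilon$ is below an absolute constant, and that $n\ge k^2(\log k)^C$. Then, with probability $1-O(1/k)$, this estimator can be computed in polynomial time to relative accuracy any fixed power of $1/n$.*

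## Appendix A. Proof of Theorem 3.1

Throughout, $k$ and $n/k$ are large enough. Standard net arguments and concentration inequalities are used as in Vershynin (2018). Write $\|x\|_n^2=n^{-1}\sum_ix_i^2$ and
$$\eta=\frac k{n\delta},\qquad h=\frac{b^2}{k\delta}\le\frac2{a\sqrt k}+2\eta .$$
For pairs, put $\Pi_0=(0,I_k)$ and
$$\mathrm{dist}(\Pi,\tilde\Pi)=\|P-\tilde P\|_F+\sqrt k\|\mu-\tilde\mu\|,\qquad|\Pi|=\|P-I_k\|+\sqrt k\|\mu\|.$$
"Tame" means $K$-tame for a constant $K$, on which later constants may depend. We identify $q_\Pi$ with the vector $(q_\Pi(z_i))_i$. A weight vector is *radial* if $w_i=f(\|z_i\|)$, where $f$ is continuous, nonincreasing and $[0,1]$-valued, with $f(1)=0$.

The first two lemmas concern any fit satisfying (C1)–(C3). Their constants do not involve $L_2$.

**Lemma A.1.** *Let $w,\tilde w$ be heavy and supported in $B$.*

*(i) The $w$-weighted covariance matrix of the $z_i$ has eigenvalues in $[c/k,C/k]$, and $\Pi(w)$ is tame.*

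*(ii) $\mathrm{dist}(\Pi(w),\Pi(\tilde w))\lesssim b\|w-\tilde w\|_n$.*

*(iii) If $w$ is radial, then it is $L_1$-balanced, $|\Pi(w)|\lesssim\nu$, and $\mathrm{dist}(\Pi(w),\Pi_0)\le C_0k/\sqrt n$.*

**Proof.** For $x\in\mathbb R^n$, let $E(x)=n^{-1}\sum x_iY_i$ and $m(x)=n^{-1}\sum x_iz_i$. By (C2), $n^{-1}\sum_Bkz_iz_i'\preceq2I_k$. Together with (C3) and Cauchy–Schwarz, this gives, for $x$ supported in $B$,
$$\|E(x)\|_F\lesssim b\|x\|_n,\qquad\sqrt k\|m(x)\|\lesssim\|x\|_n.\tag{A.1}$$
Let $s_0=n^{-1}\sum w_i$ and $s_2=n^{-1}\sum w_i\|z_i\|^2$. Both lie in $[g\kappa^2,1]$. The weighted mean is $m(w)/s_0$, and the weighted covariance matrix is $s_2\Gamma(w)/(ks_0)$, where
$$\Gamma(w)=I_k+\frac{E(w)-k\,m(w)m(w)'/s_0}{s_2}.\tag{A.2}$$

The upper eigenvalue bound follows from the bound on $\sum_Bz_iz_i'$. For the lower one, note that $1_A$ is a difference of two indicators $1_{B(s)}$, hence is $2L_1$-balanced. Each of its functions $F_v$ is therefore within $2L_1\nu$ of their average over $v$. That average is $n^{-1}\sum_A\mathrm P[\sqrt k\|z_i\|U^{(1)}\le t]$, where $U^{(1)}$ is a coordinate of a uniform unit vector, and it has density at most $C/\kappa$. So any interval of small enough constant length contains at most $gn/2$ of the numbers $\sqrt kv'z_i$, $i\in A$. As $w$ is heavy, the weighted variance of $v'z_i$ is at least $c/k$.

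Thus $cI_k\preceq\Gamma(w)\preceq CI_k$. From (A.1) and (A.2),
$$\|\Gamma(w)-I_k\|_F\lesssim b,\qquad\|\Gamma(w)-\Gamma(\tilde w)\|_F\lesssim b\|w-\tilde w\|_n.\tag{A.3}$$
On matrices with spectrum in $[c,C]$, the map $\Gamma\mapsto(\det\Gamma)^{1/k}\Gamma^{-1}$ is Lipschitz in both norms, uniformly in $k$, and it fixes $I_k$. This proves (i) and (ii).

A radial vector is a mixture of indicators $1_{B(s)}$ and of the zero vector. Hence (C2), (A.2) and $\|\cdot\|_F\le\sqrt k\|\cdot\|$ give (iii). □

**Lemma A.2.** *For tame pairs, $\|(q_\Pi-q_{\tilde\Pi})1_B\|_n\lesssim(b/k)\,\mathrm{dist}(\Pi,\tilde\Pi)$.*

**Proof.** Let $d=\mathrm{dist}(\Pi,\tilde\Pi)$ and $P_t=tP+(1-t)\tilde P$. The determinants of $P$ and $\tilde P$ agree, so $\int_0^1\mathrm{tr}[P_t^{-1}(P-\tilde P)]\,dt=0$. Therefore
$$|\mathrm{tr}(P-\tilde P)|=\Big|\int_0^1\mathrm{tr}[(I_k-P_t^{-1})(P-\tilde P)]\,dt\Big|\lesssim bd.$$
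Now expand
$$q_\Pi(z)-q_{\tilde\Pi}(z)=z'(P-\tilde P)z-2z'(P\mu-\tilde P\tilde\mu)+(\mu'P\mu-\tilde\mu'\tilde P\tilde\mu).$$
The traceless part of $P-\tilde P$ contributes $O(bd/k)$ by (C3), and so does its scalar part by the trace bound. The linear term contributes $O(\|P\mu-\tilde P\tilde\mu\|/\sqrt k)=O(d/k)$. The constant term is $O(d/k)$. □

**Proposition A.3.** *Any two certified fits $(\theta,\Sigma)$ and $(\bar\theta,\bar\Sigma)$ of the same data satisfy*
$$\mathcal D:=\ell(\bar\Sigma,\Sigma)+\sqrt k\,d_{\theta,\Sigma}(\bar\theta)\lesssim\Delta.$$

**Proof.** Bars refer to the second fit.

*Step 1: a rough comparison.* The set $J=A\cap\bar A$ has at least $8gn$ elements. Apply Lemma A.1(i) to $1_J$ in both fits. Both scatter matrices are comparable to $k$ times the covariance matrix of $(X_i)_{i\in J}$. Both locations are within Mahalanobis distance $C/\sqrt k$ of its mean. Hence $\mathcal D\lesssim1$, and exchanging the fits changes $\mathcal D$ by at most a constant factor. We may thus assume that
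$$\lambda:=(\det\Sigma/\det\bar\Sigma)^{1/(2k)}\in[c,1].$$

Write $\bar z_i=W(z_i-\mu_*)$, where $W$ and $W^{-1}$ are bounded. A pair $(\bar\mu,\bar P)$ in the second coordinates corresponds to $(\mu_*+W^{-1}\bar\mu,\ W'\bar PW/\lambda^2)$ in the first. This correspondence respects the construction $\Pi(w)$, changes dist by at most a constant factor, and divides $q$ by $\lambda^2$. We express all pairs in the first coordinates.

The second fit itself becomes a pair $\Pi_*$, with $q_{\Pi_*}(z_i)=\|\bar z_i\|^2/\lambda^2$. Passing through $\Pi(1_J)$ gives $d_*:=\mathrm{dist}(\Pi_0,\Pi_*)\lesssim b$. So a pair that is tame for one fit is tame for the other, and Lemma A.2 holds with $B\cup\bar B$ in place of $B$.

*Step 2: from weights to parameters.* Suppose that $w$ is heavy and balanced for the first fit, and that $\bar w$ is balanced for the second. We claim that
$$\mathcal D\lesssim\omega:=\nu+\frac1n\sum_i|w_i-\bar w_i|.\tag{A.4}$$
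Let $F$ and $\bar F$ be the averages over $v$ of the corresponding functions $F_v$ and $\bar F_v$. For $i\in A$, the density of $\sqrt k\|z_i\|U^{(1)}$ is bounded below on $[-1,1]$. Since $w$ is heavy, $F$ increases at rate at least $c$ on that interval. Consequently, for $\alpha\ge1$ and $\beta\in\mathbb R$,
$$\sup_t|F(\alpha t+\beta)-F(t)|\gtrsim\min\{\alpha-1+|\beta|,1\}.\tag{A.5}$$
To see this, take $t=1/2$ if $\beta\ge0$ and $t=-1/2$ otherwise.

For a unit vector $v$, put $\sigma_v=\|W'v\|$ and $\beta_v=-\sqrt k\,v'W\mu_*$. Balance gives $\bar F(\sigma_vt+\beta_v)=F(t)+O(\omega)$, uniformly in $v$ and $t$. Compare the directions that maximize and minimize $\sigma_v$. By (A.5), $\min\{\sigma_{\max}/\sigma_{\min}-1,1\}\lesssim\omega$. Comparing $v$ with $-v$ gives in the same way $\min\{|\beta_v|/\sigma_v,1\}\lesssim\omega$. Since
$$\mathcal D=2\log(\sigma_{\max}/\sigma_{\min})+\max_v|\beta_v|/\sigma_v\lesssim1,$$
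the claim follows.

Applying (A.4) to $1_H$ and $1_{\bar H}$ gives $\mathcal D\lesssim\nu+\varepsilon$. It remains to show that $\mathcal D\lesssim\nu+\eta^2$. By Step 1, we may assume that $\eta$, and hence $h$, is smaller than any given constant.

*Step 3: a contraction.* Put $u_i=\varphi(\|z_i\|^2)$ and $\bar u_i=\varphi(\|\bar z_i\|^2/\lambda^2)$. These vectors are radial for their respective fits. As $\varphi$ is $(2/\delta)$-Lipschitz, Lemma A.2 gives
$$\|u-\bar u\|_n\lesssim\frac{b\,d_*}{k\delta}\lesssim h.$$
Since $u=1$ on $J$, the minimum $u\wedge\bar u$ is heavy for both fits. It is supported in $B\cap\bar B$. Apply Lemma A.1 along the chain
$$\Pi_0,\quad\Pi(u),\quad\Pi(u\wedge\bar u),\quad\Pi(\bar u),\quad\Pi_*,$$
using the first fit for the first two links and the second fit for the last two. This gives $d_*\lesssim k/\sqrt n+hd_*$. As $h$ is small,
$$d_*\lesssim\frac k{\sqrt n},\qquad\|u-\bar u\|_n\lesssim\frac b{\sqrt n\,\delta}\lesssim\nu+\eta.\tag{A.6}$$
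If $n\ge k/\delta^2$, then $\eta\le\nu$, and (A.4) completes the proof.

*Step 4: the second-order bound.* Let $n<k/\delta^2$. Then $\nu<\eta$, $b\lesssim k/\sqrt n$ and $h\lesssim\eta$. Let $s=\lceil n\lambda\rceil/n$. Replacing $\lambda$ by $s$ in any of the weights changes them by at most $C/(n\delta)\lesssim\nu$.

All but a fraction $2e^{-cn}$ of the subsets $I$ satisfy $|J\cap I|\ge2gn$ and $|J\setminus I|\ge2gn$. So one such $I$ is among those provided by (C4) for both fits. Let $w=w^{I,1}$ be the cross weights of the first fit, and $\bar w=\bar w^{I,s}$ those of the second.

The two first-stage vectors are within $O(\eta)$ in $\|\cdot\|_n$, by (A.6). Their minimum is therefore heavy for both fits. Passing through it, Lemma A.1 shows that the first-stage pairs $\Pi$ and $\bar\Pi$ are tame, with $\mathrm{dist}(\Pi,\bar\Pi)\lesssim b\eta$. By Lemma A.2,
$$\frac1n\sum_{B\cap\bar B}|w_i-\bar w_i|\lesssim\nu+h\eta\lesssim\nu+\eta^2.$$

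Any two tame pairs are at distance $O(b)$. By Lemma A.2 and Chebyshev's inequality, their functions $q$ differ by $\delta/4$ or more at only $O(nh^2)=O(n\eta^2)$ indices of $B\cup\bar B$. This bounds the number of indices of each of the following kinds.

* $i\in B\setminus\bar B$ with $w_i>0$. Here $q_\Pi<1-\delta/2$ and $q_{\Pi_*}\ge1$.
* $i\in\bar B\setminus B$ with $\bar w_i>0$. Here $q_{\bar\Pi}<(1-\delta/2)s^2/\lambda^2\le1-\delta/4$ and $q_{\Pi_0}\ge1$.
* $i\in J\setminus I$ with $w_i<1$. Here $q_\Pi>1-\delta$ and $q_{\Pi_0}\le(1-\delta)^2\le1-3\delta/2$.

The first two counts give $n^{-1}\sum_i|w_i-\bar w_i|\lesssim\nu+\eta^2$. The third shows that $w$ is heavy. Now (A.4) applies. □

**Lemma A.4.** *Under Assumption (A), the true fit is certified, with $H=G$, with probability at least $1-Ce^{-ck}$.*

**Proof.** Here $B\subset G$, so only regular observations are involved. The bound on $|A|$ follows from Hoeffding's inequality. Condition on the radii from now on.

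Intersections of halfspaces with centred balls have VC dimension $O(k)$. The conditional probability of $\{\sqrt kv'z_i\le t\}$ does not depend on $v$. The VC and bounded differences inequalities thus give the balance statements in (C1) and (C2).

For a fixed unit $v$, the variables $v'Y_iv$, $i\in B$, are independent, centred and uniformly subexponential. So are the variables $\sqrt kv'z_i$. Order them by radius, and apply the maximal form of Bernstein's inequality. All partial sums are at most $L\sqrt{kn}$ in absolute value, except with probability $4e^{-cLk}$, for $L\ge1$. A $1/4$-net of the sphere completes (C2).

For (C3), we use Theorem 1 and Remark 2 of Adamczak et al. (2011). They imply the following. Let $\xi_1,\dots,\xi_N$ be independent vectors in $\mathbb R^m$, with $\|\xi_i\|\le C\sqrt m$ and uniformly subexponential one-dimensional marginals. Then $\|\sum\xi_i\xi_i'\|\le C(N+m)$ with probability at least $1-2e^{-c\sqrt m}$.

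Apply this to $kU_iU_i'-I_k$ in the space of traceless symmetric matrices, where $m\asymp k^2$. The norms are at most $k$. If $Z$ is standard normal with direction $U$, then $kU'DU=\mathrm E[Z'DZ\mid U]$. By Jensen's inequality, this has subexponential norm $O(\|D\|_F)$. Since $R_i<1$ on $B$, (C3) follows.

For (C4), we have $n<k^2/a^2$. Fix $I$ and $s$, and condition also on $U_i$, $i\in I\cap G$. This determines the first-stage vector $u$ and the pair $\Pi(u)$. Suppose that $u$ is heavy and that $\Pi(u)$ is tame with the constant of Lemma A.1. For $i\in B\setminus I$,
$$\mathrm{Var}\,q_{\Pi(u)}(z_i)\lesssim\frac{\|P-I_k\|_F^2+k\|\mu\|^2}{k^2}\lesssim\frac{b^2}{k^2}\lesssim\frac1n .$$
So $w_i=w_i^{I,s}$ has standard deviation $O(1/(\sqrt n\delta))=O(\nu)$. Hence
$$\mathrm E\big[w_i\,\mathbb I[\sqrt kv'z_i\le t]\big]=\mathrm E[w_i]\;\mathrm P[\sqrt kv'z_i\le t]+O(\nu),$$
and the main term does not depend on $v$.

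The summands of $F_v(t)$ are conditionally independent. By symmetrization, contraction, and the VC and bounded differences inequalities, $F_v(t)$ is within $C\nu$ of its expectation for all $v,t$, except with probability $e^{-2k}$. Take a union bound over $s$, then apply Markov's inequality over $I$. With probability at least $1-3ne^{-2k}$, such a failure occurs for at most one third of the subsets. When (C1)–(C3) hold, every heavy $u$ gives a tame pair by Lemma A.1. This proves (C4). □

Theorem 3.1 follows from Proposition A.3 and Lemma A.4.

## Appendix B. Proofs of the lower bounds

The notation in this appendix is local.

**Proposition B.1.** *There are absolute constants $c,C$ with the following property. Let $k\ge C$, $\tau\ge\sqrt k$ and $k\le n\le ck^3/\tau^2$. For every estimator $\hat\psi$, there is a law with $\mathcal N(0,\Sigma)$ regular observations and at most $\varepsilon n$ outliers, all satisfying $d_{0,\Sigma}^2\ge k+\tau$, under which*
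$$\mathrm P\Big[|\hat\psi-\psi|\ge c\min\Big\{\varepsilon,\ \frac{k^4}{n^2\tau^2},\ \frac{\exp(ck^2/n)}{\sqrt n}\Big\}\Big]\ge\frac13 .$$

**Proof.** Step 1 is the classical mixture argument (see Chen et al., 2018), with no constraint on the position of the outliers. Steps 2 and 3 redraw a nuisance parameter so that the constraint holds for the same data.

We choose a large constant $K$, then small constants $c_1,c_2$, and finally $c$. Assume $\varepsilon>0$. Let $\pi$ be $c_2$ times the minimum in the statement, and let $t=c_1k^{3/2}/\sqrt n\le k$.

*Step 1: two indistinguishable hypotheses.* Split an observation as $(x,y,z)$, with $x\in\mathbb R$ and $y\in\mathbb R^{\lfloor(k-1)/2\rfloor}$. Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(0,1+\pi)$. Under hypothesis $l\in\{0,1\}$ and for a matrix $\Lambda$, a regular observation has
$$x\sim P_l,\qquad z=\Lambda y+e,$$
with $(y,e)$ standard normal and independent of $x$. Then $\psi=l\log(1+\pi)$ for every $\Lambda$, and
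$$d^2_{0,\Sigma}(x,y,z)\ge\|y\|^2+\|z-\Lambda y\|^2.\tag{B.1}$$
Let $\mathcal S$ be the event $|\|y\|^2+\|e\|^2-k|\le t$. Its complement has probability $p_0\le2\exp(-c't^2/k)\le1/2$, for an absolute $c'$.

Draw $\Lambda^*$ with independent $\mathcal N(0,1/n)$ entries. Put each index in a set $O$ independently with probability $\pi$. Indices outside $O$ receive regular observations with matrix $\Lambda^*$. For $j\in O$, draw $x_j\sim Q_l$, independently draw $(y_j,e_j)$ standard normal conditioned on $\mathcal S$, and set $z_j=\Lambda^*y_j+e_j$.

We have $\mathrm{KL}(P_1\|P_0)\le\pi^2/4$, so the total variation distance of $P_0$ and $P_1$ is at most $\pi$. We can therefore choose $Q_0,Q_1$ such that $(1-\pi)(1-p_0)P_l+\pi Q_l$ does not depend on $l$.

Given $\Lambda^*$, the observations are i.i.d., and their two laws coincide on $\mathcal S$. The divergence between the two samples is thus at most $np_0\pi^2/4$. By the choice of $\pi$, their total variation distance is at most $0.1$. So, for one value of $l$, which we now fix,
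$$\mathrm P\big[|\hat\psi-\psi|\ge\tfrac12\log(1+\pi)\big]\ge0.45.\tag{B.2}$$

*Step 2: redrawing the matrix.* Let $\mathcal R$ consist of $O$ and the regular observations, and let $T=nI+\sum_{i\notin O}y_iy_i'$. By Gaussian conjugacy,
$$\Lambda^*=\bar\Lambda+Z^*T^{-1/2},$$
where $\bar\Lambda$ is a function of $\mathcal R$. The matrix $Z^*$ is standard Gaussian, and independent of $\mathcal R$ and of $(x_j,y_j,e_j)_{j\in O}$.

The event $\mathcal S$ involves only norms. So we may write $e_j=\rho_jg_j/\|g_j\|$, with $\rho_j=\|e_j\|$, where the $g_j$ are standard normal and independent of each other and of $\mathcal R$, $Z^*$ and $(x_j,y_j,\rho_j)_{j\in O}$. Put
$$\xi_j=\|y_j\|^2+\rho_j^2-k,\qquad\tau_1=\tau+k\sqrt{\frac{\log k}n},\qquad\alpha_j=\frac{K\sqrt n}{k^2}(\tau_1+|\xi_j|),$$
and $S=\sum_O\alpha_j^2y_jy_j'$. If $\|S\|>1$, reset all $\alpha_j$, and hence $S$, to zero. With a fresh standard Gaussian matrix $Z_0$, define
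$$Z=-\sum_{j\in O}\alpha_jg_jy_j'+Z_0(I-S)^{1/2},\qquad\Lambda=\bar\Lambda+ZT^{-1/2}.$$
Given $\mathcal R$ and $(y_j,\rho_j)_{j\in O}$, the rows of $Z$ are independent, centred and normal, with covariance $S+(I-S)=I$. Hence $(\Lambda,\mathcal R)$ has exactly the law of $(\Lambda^*,\mathcal R)$. In particular, given $(O,\Lambda)$, the observations outside $O$ are i.i.d. regular observations with matrix $\Lambda$.

*Step 3: under $\Lambda$, the outliers are outside the ellipsoid.* As $k\le n\le k^2$, with probability at least $0.99$ we have $\|T\|\le Cn$, and all of $\|y_j\|^2,\rho_j^2,\|g_j\|^2$ lie in $[k/4,k]$.

Given the norms, the directions of the $y_j$ are independent and uniform. Bernstein's inequality and a net give
$$\|S\|\le C\Big(\sum_O\alpha_j^2+k\max_O\alpha_j^2\Big),$$
except with probability $e^{-k}$. Since $|\xi_j|\le t$,
$$k\max_O\alpha_j^2\le CK^2\Big(c+\frac{\log k}k+c_1^2\Big).$$
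Since $\mathrm E\xi_j^2\le Ck\le C\tau^2$,
$$\mathrm E\sum_O\alpha_j^2\le CK^2\pi\,\frac{n^2\tau_1^2}{k^4}\le CK^2c_2 .$$
The last inequality is clear if $\tau_1\le2\tau$. Otherwise $n<k\log k$, and then $n^2\tau_1^2/k^4\le1$. So, outside a further event of probability $0.02$, no reset occurs.

Let $t_j=T^{-1/2}y_j$. Then $z_j-\Lambda y_j=e_j+(Z^*-Z)t_j$, and
$$e_j'(Z^*-Z)t_j=\alpha_j\rho_j\|g_j\|\,y_j't_j+N_j,$$
where $N_j$ collects the terms involving $Z^*$, $Z_0$ and $g_i$, $i\ne j$. Given $\mathcal R$, $g_j$ and all $(y_i,\rho_i)$, the variable $N_j$ is centred normal with variance at most $2\rho_j^2\|t_j\|^2\le2k^2/n$. So $|N_j|\le C\tau_1$ for all $j$, outside an event of probability $0.01$.

The first term is at least $c''K(\tau_1+|\xi_j|)$, for an absolute $c''$. By (B.1), for $K$ large,
$$d^2_{0,\Sigma}(x_j,y_j,z_j)\ge k+\xi_j+2c''K(\tau_1+|\xi_j|)-2C\tau_1\ge k+\tau .$$
By Markov's inequality, we also have $|O|\le\varepsilon n$ with probability at least $0.99$.

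Finally, move any outlier that violates the constraint to a remote point. Conditionally on $(O,\Lambda)$ with $|O|\le\varepsilon n$, the resulting law is of the required kind. The exceptional events have total probability below $0.1$. Averaging in (B.2) gives a value of $(O,\Lambda)$ for which the error probability is at least $1/3$. □

**Proof of Theorem 3.2.** Take Gaussian regular observations, and let the outlier-free ellipsoid have Mahalanobis radius $r=(\sqrt k+C_\gamma)/(1-\delta)$. Replace $\varepsilon$ by $\min\{\varepsilon,(1-\gamma)/2\}$, which loses only a constant factor. For $C_\gamma\ge1$ large enough, Assumption (A) holds after rescaling. Moreover, $\tau=r^2-k$ satisfies $\sqrt k\le\tau\lesssim k\delta$.

The bound $c\nu$ needs no outliers. Take $e^{ck}$ unit vectors with pairwise $|v'\tilde v|\le1/2$, and let $\Sigma_v=I_k+svv'$, where $s$ is a small multiple of $\nu$. These matrices are separated in $\ell$ by at least $2\log\{(1+s)/(1+s/4)\}\gtrsim s$. The divergence of each sample law from the standard normal one is at most $ns^2/4$. Fano's inequality gives the bound.

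This suffices unless $\eta^2>C_1\nu$, for a large constant $C_1$. In that case $\delta^2<\nu^3/C_1$. It follows that $n\tau^2/k^3\lesssim1/C_1$ and that $n\lesssim k^{5/3}$. So Proposition B.1 applies, and the third term in its minimum exceeds one. Since $|\log(\hat V_{11}/\hat V_{22})-\psi|\le\ell(\hat V,V)$, the theorem follows. □

**Proof of Corollary 3.3.** The upper bound is Theorem 3.1. For the lower bound, repeat the last proof with $\tau=\max\{\sqrt k,\chi^2_{k,p}-k\}\asymp\sqrt k$. □

**Proof of Theorem 4.3.** Take $\tau$ as in the respective proof above. Then $k^3/(n\tau^2)\to\infty$, and hence $k^2/n\to\infty$. After multiplication by $\sqrt n$, all three terms in Proposition B.1 diverge. □

## Appendix C. Proofs of Theorems 4.1, 4.2 and 5.1

We return to the notation of Appendix A and work in the true coordinates. Let $\mathcal E$ be the event of Lemma A.4, intersected with the event that
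$$\Big\|\sum_{i\in J}kU_iU_i'\Big\|\le C\Big(k+|J|\log\frac{en}{|J|}\Big)\quad\text{for all nonempty }J\subset G.\tag{C.1}$$
Bernstein's inequality, a net and a union bound over $J$ show that (C.1) fails with probability at most $e^{-k}$. The event $\mathcal E$ is invariant under a common orthogonal transformation of the $U_i$.

**Proof of Theorem 4.1.** (i) Let $w(\Pi)$ denote the weights (1), and let $\mathcal T\Pi=\Pi(w(\Pi))$. Consider the compact set
$$\mathcal N=\{\Pi:\ |\Pi|\le c_3\delta,\ \ \mathrm{dist}(\Pi,\Pi_0)\le K_1k/\sqrt n\}.$$
Its elements are tame. Choose $c_3$ so small that, on $\mathcal N$,
$$|q_\Pi(z)-\|z\|^2|\le\frac{\kappa^2\delta}{16}\max\{1,\|z\|^2\}.$$
The condition $n\ge Ck/\delta^2$ makes $\nu/\delta$ as small as desired and gives $\eta\le\nu$. By Proposition A.3 and (A.6), we can take $K_1\ge2C_0$ such that $\mathcal N$ contains every certified fit.

Let $\Pi\in\mathcal N$. Then $q_i\ge1-\delta/16$ outside $B$, while on $A$
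$$q_i\in[\kappa^2/2,\ (1-\delta)^2+\delta/16].\tag{C.2}$$
By (C1), the order statistics defining $\rho^2$ lie in this interval. They are therefore order statistics of $(q_i)_{i\in B}$. Moreover,
$$w_i>0\ \Longrightarrow\ q_i<\rho^2\,\frac{1-\delta/2}{1-\delta}<1-\delta.\tag{C.3}$$
So $w(\Pi)$ is supported in $B$, and the restriction of $\mathcal T$ to $\mathcal N$ depends only on $(z_i)_{i\in B}$. At least $(\frac12+g)n$ weights equal one, of which at least $5gn$ belong to $A$. Hence $w(\Pi)$ is heavy.

Sorting does not increase Euclidean distances, so $|\rho^2-\tilde\rho^2|\lesssim\|(q_\Pi-q_{\tilde\Pi})1_B\|_n$. Lemmas A.2 and A.1(ii) then give, on $\mathcal N$,
$$\|w(\Pi)-w(\tilde\Pi)\|_n\lesssim\frac b{k\delta}\,\mathrm{dist}(\Pi,\tilde\Pi),\qquad\mathrm{dist}(\mathcal T\Pi,\mathcal T\tilde\Pi)\le Ch\,\mathrm{dist}(\Pi,\tilde\Pi),\tag{C.4}$$
with $Ch\le1/2$. The vector $w^0=w(\Pi_0)$ is radial. By Lemma A.1(iii), it follows that $\mathrm{dist}(\mathcal T\Pi,\Pi_0)\le K_1k/\sqrt n$.

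To bound $|\mathcal T\Pi|$, let $x=w(\Pi)-w^0$. Then $|x_i|\le1$ and
$$\|x\|_n\lesssim\frac b{\sqrt n\,\delta}\lesssim\nu.\tag{C.5}$$
Fix a unit $v$ and sort the numbers $k(v'z_i)^2$, $i\in B$, in decreasing order. By (C.1), the first $k$ have sum $O(k\log(en/k))$. For $j>k$, the $j$th is $O(\log(en/j))$, so the remaining ones have sum of squares $O(n)$. Thus
$$\|E(x)\|\lesssim\frac kn\log\frac{en}k+\|x\|_n\lesssim\nu.$$
With (A.1), (A.2) and (C2), this gives $|\mathcal T\Pi|\le C\nu\le c_3\delta$. So $\mathcal T$ is a contraction of $\mathcal N$ into itself, and (i) follows.

(ii) By (A.3) and (C.5),
$$\|\Gamma(\hat w)-\Gamma(w^0)\|_F\lesssim\frac{b^2}{\sqrt n\,\delta}=\frac{hk}{\sqrt n}.$$
The rank-one term in (A.2) and the rescaling to trace $k$ contribute $O(\nu^2)$, which is $O(hk/\sqrt n)$ because $h\ge n^{-1/2}$. Hence the traceless matrix $M$ in (2) satisfies $\|M\|_F\lesssim hk/\sqrt n$ on $\mathcal E$.

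The fixed point is unique in $\mathcal N$ and does not involve the outliers. Therefore, replacing all $U_i$ by $QU_i$, with $Q$ orthogonal, replaces $M1_{\mathcal E}$ by $QMQ'1_{\mathcal E}$. The law of $M1_{\mathcal E}$ is thus invariant under orthogonal conjugation. This action is irreducible on traceless symmetric matrices, so the second-moment operator of $M1_{\mathcal E}$ is a multiple of the identity. Consequently,
$$\mathrm E[\mathrm{tr}^2(DM)1_{\mathcal E}]=\frac{\mathrm E[\|M\|_F^21_{\mathcal E}]}{k(k+1)/2-1}\lesssim\frac{h^2}n .$$
Since $h\le2/(k\delta)+2k/(n\delta)$, this is the stated bound. □

**Proof of Theorem 4.2.** Here $h\le2/(a\sqrt k)+2\nu\to0$, so the remainder in (2) is negligible. Condition on radii for which $|A|\ge(\frac12+4g)n$. These determine $w^0$.

The variables $w_i^0R_i^2\,kU_i'DU_i$ are independent and centred, with bounded fourth moments. Their variances are $\frac{2k}{k+2}(w_i^0)^2R_i^4$, and these sum to at least $cn$. Lyapunov's theorem gives the first limit, with $\hat\sigma^2$ replaced by
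$$\sigma^2=\frac{n\sum(w_i^0)^2R_i^4}{(\sum w_i^0R_i^2)^2}.$$
By (C.5) and Lemma A.2, $\hat\sigma/\sigma\to1$ in probability.

For the second limit, let $v_j$ be the $j$th column of $V^{1/2}$, normalized to unit length. Put $r=v_1'v_2$ and $D=v_1v_1'-v_2v_2'$, so that $\|D\|_F^2=2(1-r^2)$. Since $\|\hat\Gamma-I_k\|\to0$ in probability,
$$\hat\psi-\psi=\log\frac{v_1'\hat\Gamma v_1}{v_2'\hat\Gamma v_2}=(1+o_{\mathrm P}(1))\,\mathrm{tr}(D\hat\Gamma).$$
Finally, $(1-\hat r^2)/(1-r^2)$ is the determinant of the compression of $\hat\Gamma$ to the span of $v_1,v_2$, divided by $(v_1'\hat\Gamma v_1)(v_2'\hat\Gamma v_2)$. It therefore tends to one. □

**Proof of Theorem 5.1.** (i) Now $b\le2$. Let $\Pi$ be $K$-tame, and put $d=\mathrm{dist}(\Pi,\Pi_0)$ and $\zeta=d/(k\delta)\lesssim k^{-1/2}$.

By Lemma A.2, (C.2) holds at all but $O(n\zeta^2)\le gn$ indices of $A$. So $\rho^2$ still lies in that interval, and (C.3) holds. The vector $u_i=\varphi((1-\delta)\|z_i\|^2/\rho^2)$ is radial and satisfies $\|w1_B-u\|_n\lesssim\zeta$. Since $w$ has mass at least $5gn$ on $A$, $u$ is heavy.

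Up to rotation, $y=P^{1/2}(z-\mu)/\rho$. On $\{q_\Pi<1\}$, both $y$ and $z$ are bounded. Consider there a function $ky'Dy+\sqrt kv'y$, with $D$ traceless and $\|D\|_F+\|v\|\le1$. It can be written as
$$kz'\tilde Dz+\sqrt k\,\tilde v'z+O(1),$$
with $\tilde D$ traceless and $\|\tilde D\|_F+\|\tilde v\|\lesssim1$. This is because $\mathrm{tr}(DP)=\mathrm{tr}[D(P-I_k)]=O(1)$ and $\sqrt k\|\mu\|=O(1)$. The same holds with $y$ and $z$ exchanged.

This has two consequences. First, by (C2) and (C3), $w1_B$ satisfies (3) for $L_3$ large. Second, the selected $\omega$ satisfies (3) with $z_i$ in place of $y_i$, for a larger constant. The proof of Lemma A.2 then gives
$$\frac1n\sum_i\omega_i(q_i-\|z_i\|^2)^2\lesssim\frac{d^2}{k^2}.$$
By (C.3), it follows that $\sum_{i\notin B}\omega_i\lesssim n\zeta^2$. Near-optimality of $\omega$ gives $\sum_B(w_i-\omega_i)\lesssim n\zeta^2+1$. Hence $\|\omega1_B-u\|_n\lesssim\zeta+n^{-1/2}$.

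By Cauchy–Schwarz, the indices outside $B$ contribute $O(\zeta)$ to each of $E(\omega)$ (in Frobenius norm), $\sqrt km(\omega)$, $s_0$ and $s_2$. From (A.1), (A.2) and Lemma A.1(iii), we obtain
$$\mathrm{dist}(\Pi(\omega),\Pi_0)\le\frac{C_0k}{\sqrt n}+C\Big(\frac d{k\delta}+\frac1{\sqrt n}\Big),\qquad|\Pi(\omega)|\lesssim\nu+\zeta .$$
The new pair is again $K$-tame. After $O(\log n)$ steps, $d\le2C_0k/\sqrt n$, so that $\zeta\lesssim\nu$. The next pair lies in $\mathcal N$, where (C.4) applies.

(ii) Theorem 1.2 of Diakonikolas et al. (2019) provides a polynomial-time algorithm for Gaussian samples with a proportion $\varepsilon_1$ of adversarial outliers. With $\tilde\Omega(k^2/\varepsilon_1^2)$ observations, it returns, with probability $1-1/k$, a normal law within total variation distance $O(\varepsilon_1\log^{3/2}(1/\varepsilon_1))$ of the true one.

Choose the constant $\varepsilon_1$ so that this distance is at most $1/2$, and let $\varepsilon\le\varepsilon_1/2$. The Hellinger affinity of the two normal laws is then at least $1/2$. Its explicit formula bounds the Mahalanobis distance between the means, and the sum of the squared logarithms of the relative eigenvalues. The corresponding pair is therefore tame, and (i) applies. □
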